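# The Price of Order Independence in Cost Configuration Over Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing valid domains over a multi-valued decision diagram (MDD) is NP-hard under two or more additive cost bounds. For two costs, Andersen, Hadzic, and Pisinger restore tractability by allowing a bound to be exceeded slightly. Their scheme is *order-independent*: whether a set of choices is accepted does not depend on the order in which the user makes them. We ask by what factor the bounds must be exceeded to keep this property with $k$ nonnegative costs. We consider configurators that are complete and backtrack-free, and that stop filtering by cost once all cost-bearing variables are assigned.

Adding up the normalized costs gives a factor of $k$. We prove that no order-independent configurator of this kind achieves $k^{1-\epsilon}$ in polynomial time unless NP = RP. The bound extends to quasi-polynomial time unless NP has randomized quasi-polynomial algorithms. In that time, configurators that may depend on the order achieve a polylogarithmic factor. We also show that, unless NP = RP, no deterministic polynomial-time algorithm that is independent of irrelevant alternatives approximates the min-max cost over MDDs within $k^{1-\epsilon}$.

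## 1. Introduction

A product configurator guides a user through a sequence of choices by showing which values are still available. When the feasible products have been compiled into a decision diagram, the user can take the attributes in any order. He will also expect the order not to matter. If he is allowed to select a screen and then a battery, he should be allowed to select the same battery and then the same screen. We call this property *order independence*.

As long as valid domains are computed exactly, the property is automatic. Cost bounds, however, make exact computation hard. Andersen, Hadzic, and Pisinger (2010) showed that one additive cost can be handled over an MDD in linear time, that two costs make the problem NP-hard, and that arbitrarily many make it strongly NP-hard. For two costs they gave an approximation scheme that rounds a cost function and then computes exact valid domains for the rounded model. The scheme is therefore order-independent. We study how far this approach can be taken for $k$ costs. Quality is measured by the *slack*, the factor by which an accepted product may exceed the bounds.

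The underlying optimization problem, min-max shortest path, has a polylogarithmic approximation in quasi-polynomial time (Li, Xu, & Zhang, 2024). It is easy to turn that algorithm into a complete and backtrack-free configurator with polylogarithmic slack, but its answers may depend on the order of the choices. The evident order-independent alternative is to add up the normalized costs, which has slack $k$.

Our main result is that this alternative is nearly optimal. We make one assumption beyond completeness and backtrack-freeness: after all variables that carry a cost have been assigned, no further value is withheld on grounds of cost. All of the configurators just mentioned satisfy it. Under this assumption, slack $k^{1-\epsilon}$ and order independence cannot be achieved in polynomial time unless NP = RP. Under the corresponding stronger hypotheses, neither quasi-polynomial time nor unlimited offline compilation into polynomial space helps. To our knowledge, the only earlier lower bounds on the slack are the polylogarithmic ones inherited from min-max shortest path (Kasperski & Zieliński, 2009; Carlson, Makarychev, & Mosenzon, 2026).

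Since the optimization problem is well approximable, our result cannot be expected to follow from a gap reduction. We show instead that *every* constraint lying between "all values are different" and "no value is used more than $k^{1-\epsilon}$ times" is NP-hard to conjoin with an MDD, under randomized Turing reductions and for the lengths $n=k/8$ that we construct. The constraint need not be symmetric, monotone or a function of the cost vector.

Section 2 defines the model, and Section 3 gives the upper bounds. Section 4 proves the lower bound, and Section 5 applies it to algorithms that recommend a single solution. Section 6 reviews related work, and Section 7 concludes.

## 2. Preliminaries

We first fix notation and then state what is required of an approximate configurator.

### 2.1 Decision Diagrams and Cost Bounds

An MDD $M$ over variables $x_1,\dots,x_n$ with finite domains $D_1,\dots,D_n$ is a layered acyclic graph with a root and a terminal. Edges leaving layer $i$ carry values from $D_i$, and the edges leaving one node carry distinct values. The root-to-terminal paths spell out the solution set $Sol(M)$.

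An *instance* consists of an MDD, $k\ge2$ additive cost functions $c_j(x)=\sum_i c_{ji}(x_i)$ with nonnegative integer terms, and positive integer bounds $K_1,\dots,K_k$. We denote its size by $S$. An assignment $x$ is *$\beta$-affordable* if $c_j(x)\le\beta K_j$ for all $j$. A variable is *priced* if one of its values has a nonzero cost in some $c_j$.

For a partial assignment $\rho$, the valid domain $VD_i[\rho]$ contains the values $a$ for which $\rho\cup\{(x_i,a)\}$ extends to a solution. We write $VD_i[\rho,\beta]$ when that solution must be $\beta$-affordable. Finally, $[k]=\{1,\dots,k\}$.

### 2.2 Approximate Configurators

A configurator builds a data structure from the instance *offline*. This phase may be randomized and may fail with probability $1/3$. The *online* phase is deterministic. Given the sequence of assignments made so far, it offers a set $O_i\subseteq D_i$ for every unassigned variable. A *session* is a sequence of assignments, each of which was offered when it was made.

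**Definition 1 (Configurator)** *A configurator has slack $\alpha$ if the following hold after every session, where $\rho$ is the set of assignments made and $x_i$ is any unassigned variable.*

- *(C1) $VD_i[\rho,1]\subseteq O_i\subseteq VD_i[\rho,\alpha]$.*
- *(C2) If $\rho\neq\emptyset$, then $O_i\neq\emptyset$.*
- *(C3) If $\rho$ assigns every priced variable, then $O_i=VD_i[\rho]$.*

By (C1), every solution within the bounds is reachable, and every reachable solution is $\alpha$-affordable. Condition (C2) is backtrack-freeness. Condition (C3) says that once the costs are determined and accepted, only the hard constraints restrict the user.

**Definition 2 (Order independence)** *A configurator is order-independent if every permutation of a session is a session.*

**Example 1** *Variables $x_1,x_2\in\{1,2\}$ choose suppliers for two parts. Cost $c_j$ counts the parts bought from supplier $j$, and $K_1=K_2=1$. A configurator with slack 2 may offer both values of $x_2$ after $x_1=1$, but only $x_1=2$ after $x_2=1$. The product $(1,1)$ can then be specified in one order and not in the other.* ◇

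## 3. Interactive Processing of Many Costs

We describe two ways of obtaining a configurator. The first is order-independent, and the second has much smaller slack.

### 3.1 Relaxing the Cost Constraints

Let $R$ be a constraint over the priced variables that allows all 1-affordable assignments and only $\alpha$-affordable ones. Suppose we offer the exact valid domains of the conjunction of $M$ and $R$. A nonempty sequence of assignments is then a session exactly when it extends to a solution satisfying $R$. This gives an order-independent configurator with slack $\alpha$. The following choices of $R$ combine the scenario aggregation of Chassein and Goerigk (2016) with standard rounding.

**Proposition 1** *There is a polynomial-time order-independent configurator with slack $k$. For each $r\in[k]$ there is also one with slack $2\lceil k/r\rceil$ and running time $(n+1)^rS^{O(1)}$.*

**Proof 1** For the first claim, let $R$ be $\sum_j c_j(x)/K_j\le k$ and use the single-cost algorithm of Andersen et al. (2010).

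For the second, divide $[k]$ into at most $r$ groups of size at most $t=\lceil k/r\rceil$. In group $G$, give the value $a$ of $x_i$ the weight
$$\Big\lfloor \frac nt\sum_{j\in G}\frac{c_{ji}(a)}{K_j}\Big\rfloor .$$
Let $R$ require total weight at most $n$ in every group. Every 1-affordable assignment satisfies $R$. Rounding loses at most $n$ per group, so $R$ implies $c_j(x)\le 2tK_j$ for all $j$. Recording the partial weights in the nodes enlarges the MDD by a factor of at most $(n+1)^r$. □

### 3.2 Maintaining a Witness

Li et al. (2024) give a randomized algorithm for the following task. Given a directed graph with $v$ vertices and $k$ nonnegative edge cost functions, it finds a path between two given vertices whose largest cost is within $O(\log v\log k)$ of the optimum. Its running time is $v^{O(\log v)}$ times a polynomial in the input size.

**Proposition 2** *There is a configurator with slack $O(\log S\log k)$ and running time $S^{O(\log S)}$.*

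**Proof 2** We apply the above algorithm to restrictions of $M$, with parallel edges subdivided and with costs $c_j/K_j$. Let $\alpha$ be its ratio. We may assume that it returns some path whenever one exists. There are $2^{O(S)}$ partial assignments. Hence, if we take the best of polynomially many runs, a single random string drawn offline works for all of them with probability at least $2/3$.

During a nonempty session we keep a *witness*, an $\alpha$-affordable solution extending $\rho$. We offer $a$ for $x_i$ if the algorithm returns an $\alpha$-affordable solution on $M$ restricted to $\rho\cup\{(x_i,a)\}$. We also offer the value of $x_i$ in the witness. The solution that justified the user's choice becomes the next witness.

Conditions (C1) and (C2) are immediate. If all priced variables are assigned, then every solution extending $\rho$ is $\alpha$-affordable, which gives (C3). □

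## 4. Complexity of Order-Independent Configuration

We now show that the exponent of $k$ in Proposition 1 cannot be improved. In this section $n$ is the number of priced variables, and we view their assignments as *words* in $[k]^n$. The *load* of a word is the largest number of times a letter occurs in it. Words of load 1 are *injective*. Distances between words are Hamming distances.

### 4.1 A Fixed Configuration Model

**Definition 3 (Menu)** *A menu divides $[n]$ into consecutive segments and lists between one and seven words for each segment. Its members are obtained by concatenating one listed word per segment. For $R\subseteq[k]^n$, a menu test takes a menu and $t\in\{0,\dots,n\}$, and reports whether some member is within distance $t$ of a word of $R$.*

We use one instance $U_{n,k}$ for each $n\le k$. For each position $i$ in turn it has variables $y_i,z_{i1},\dots,z_{i7}\in[k]$ and $e_i\in\{0,1\}$. A last variable $t$ has domain $\{0,\dots,n\}$.

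The variables $z$ and $e$ describe a menu. A segment ends at $i$ if $e_i=1$ or $i=n$, and the $r$-th word of a segment is spelled by its variables $z_{ir}$. Shorter lists are described by repeating a word. The only hard constraint is that $y$ is within distance $t$ of a member of this menu. The costs are $c_j=|\{i: y_i=j\}|$, with bounds $K_j=1$. Thus only the variables $y_i$ are priced.

An MDD for this constraint records the distance accumulated over finished segments, seven mismatch counts for the current segment, and the current $y_i$. It has at most $k(n+1)^8$ nodes per layer and can be built in time polynomial in $k$.

**Lemma 3** *Every order-independent configurator with slack $\alpha$ for $U_{n,k}$ determines a set $R\subseteq[k]^n$ that contains all injective words and only words of load at most $\alpha$. A menu test for $R$ can be answered with $8n+1$ online calls.*

**Proof 3** Let $R$ be the set of words $y$ that occur in sessions assigning all variables. Every word extends to a solution, by taking $t=n$. Both claims about the contents of $R$ therefore follow from (C1).

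A menu test is an assignment $\rho$ to all $8n+1$ unpriced variables. We claim that its answer is positive exactly when $\rho$, listed in any fixed order, is a session.

If $\rho$ is a session, then by (C2) it can be completed. The result is a solution $(y,\rho)$ with $y\in R$, so the answer is positive.

Conversely, let $(y,\rho)$ be a solution with $y\in R$. Take a session containing $y$ and move the priced variables to the front. This shows that the assignments of $y$ alone form a session. By (C3) we can append those of $\rho$. Moving $\rho$ to the front shows that it is a session. □

### 4.2 Overall Approach

Fix a nonempty set $R\subseteq[k]^n$, and let $h(x)$ be the distance from the word $x$ to $R$. Changing one letter changes $h$ by at most 1. With polynomially many menu tests we can minimize $h$ over a menu: we find the smallest $t$ with a positive answer, and then fix the segments one at a time while keeping the answer positive.

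By a *formula* we mean a CNF formula in which each clause has at most three variables and each variable occurs in at most three clauses. Its *size* is the number of variables plus the number of clauses. Satisfiability of such formulas is NP-complete, by a reduction from 3-SAT that is linear in the number of clauses (Tovey, 1984). The incidence graph of a formula, which joins each clause to its variables, has maximum degree at most 3.

We start from a random word, which is nearly injective and so has small $h$. Parts of the word then repeatedly copy their letters from other parts, as in genetic drift. In the end few letters survive, so $h$ is large if all words of $R$ have small load.

The reduction embeds a satisfiable formula in each copying step. It builds menus in which a satisfying assignment only *exchanges* letters, while every other member *copies* some. Exchanges preserve the distribution of the word and hardly affect $h$. Thus minimizing $h$ either reveals a satisfying assignment or shows that some copying is nearly free. The second outcome cannot occur throughout, because $h$ has to grow.

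### 4.3 Embedding a Formula

We do not control where the copying takes place. We therefore need to embed the formula again and again in whatever remains. The next lemma is a constructive form of a classical argument of Mader (1967).

**Lemma 4** *Let $N\ge8$, and let $H$ be a graph with at most $N$ vertices and maximum degree at most 3. In any graph $G$ with $v\ge1$ vertices and at least $N^2v$ edges, a subdivision of $H$ can be found in polynomial time.*

**Proof 4** Put $d=N^2$. Delete vertices, delete edges and contract edges, keeping the graph simple and nonempty, for as long as the number of edges can be kept at least $d$ times the number of vertices. The final graph has average degree exactly $2d$ and no isolated vertex. The ends of each edge have at least $d$ common neighbors, since otherwise the edge could be contracted. Hence the neighborhood of a vertex of minimum degree induces a graph $J$ with minimum degree at least $d$ and with $d<|V(J)|\le2d$.

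Call two vertices of $J$ *far* if they have fewer than $d/3$ common neighbors in $J$. Three pairwise far vertices would together have more than $3d-d=2d$ neighbors, so the graph of far pairs is triangle-free. It has more than $N^2$ vertices. We obtain an independent set of size $N$ in it, either among the neighbors of a vertex of degree at least $N$ or, if there is no such vertex, greedily.

Place the vertices of $H$ on this set. Route each edge of $H$ through an unused common neighbor of its ends, which is possible since $N+3N/2\le d/3$. This exhibits $H$ as a minor of $G$.

Now undo the contractions. Each vertex of $H$ becomes a connected set with at most three attachment points. A minimal tree connecting these points consists of at most three paths from one center. Together with the connecting edges, these trees form a subdivision of $H$. □

### 4.4 One Generation

Let $b\ge4$ be even. A *layout* consists of an interval $I\subseteq[n]$ of length $s$, a division of $I$ into $b$ consecutive *blocks* of equal length, and a partition of each block into $q$ labeled *cells*. Cells may be empty and need not be intervals. We put
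$$m=bq,\qquad \sigma^2=\sum_{\text{cells }a}|a|^2\ \ge\ s^2/m .$$

A *coloring* $\chi$ assigns a letter to each cell. Together with a word outside $I$, it defines a word that is constant on each cell. A random coloring is *exchangeable* if its distribution is invariant under all permutations of the $m$ cells.

A *generation* chooses a uniformly random perfect matching of the cells, and a uniformly random *parent* in each pair. Let $\pi(a)$ be the parent in the pair containing $a$. The new coloring is $\chi\circ\pi$. The distribution of $\pi$ is invariant under relabeling the cells, so a generation preserves exchangeability.

Given the word $x$ and the matching, we perform a generation piecemeal as follows. A *switching* $\tau$ assigns a bit $\tau(u,v)$ to each ordered pair of distinct blocks. In the word $x^\tau$, a cell of block $u$ whose partner lies in block $v\neq u$ takes the partner's letter in $x$ if $\tau(u,v)=1$. All other cells keep their letters. The content of block $u$ thus depends only on the bits $\tau(u,\cdot)$.

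We call $\{u,v\}$ *collapsed* if $\tau(u,v)\ne\tau(v,u)$, and *open* otherwise. Across an open pair of blocks the letters are kept or exchanged. Across a collapsed pair they are copied. Let $G(\tau)$ be the graph of open pairs on the $b$ blocks.

Suppose $G(\tau)$ contains a subdivision $H'$ of the incidence graph of a formula $\varphi$. A switching $\tau'$ is a *candidate* if it agrees with $\tau$ outside the edges of $H'$ and satisfies two rules.

1. If $u$ represents a variable or is a subdividing vertex, its bits on the edges of $H'$ are all equal.
2. If $u$ represents a clause, its bits on the edges of $H'$ satisfy that clause, each bit being read as the value of the variable to which the edge leads.

Each block has at most seven options, so the words $x^{\tau'}$ of the candidates form a menu. The candidates that leave all edges of $H'$ open correspond exactly to the satisfying assignments of $\varphi$.

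---

**Algorithm 1**: Probe a generation.

**Data**: formula $\varphi$ of size at most $N$, word $x$, layout, matching

1. Set all bits of $\tau$ to 0.
2. While $G(\tau)$ has at least $N^2b$ edges:
   - find a subdivision $H'$ of the incidence graph of $\varphi$ in $G(\tau)$;
   - use menu tests to find a candidate $\tau'$ minimizing $h(x^{\tau'})$;
   - if all edges of $H'$ are open under $\tau'$, return the encoded assignment;
   - otherwise set $\tau\leftarrow\tau'$.
3. Return *failure*.

---

Every unsuccessful iteration removes an edge from $G(\tau)$ and adds none. There are therefore at most $b(b-1)/2$ iterations.

**Lemma 5** *Let $\varphi$ be satisfiable and of size at most $N$, where $N\ge8$. Fix a layout and a word outside $I$. Let $x$ be given by an exchangeable coloring, and let $x^+$ result from an independent generation. There is a random variable $Z\ge0$ with*
$$\mathbb E Z\le 3N^2s/b+2b^3\sigma$$
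*such that $h(x^+)\le h(x)+Z$ whenever Algorithm 1, run with the matching of this generation, fails.*

**Proof 5** We bound the fluctuation of $h$, then the size of the part that is left uncopied, and finally combine the two.

*Fluctuation.* Condition on the matching and on the unordered pair of letters held by each matched pair of cells. By exchangeability, the two letters of each pair are arranged uniformly at random, independently of the other pairs.

Fix $\tau$. In $x^\tau$, two matched cells across a collapsed pair of blocks both hold a uniformly random one of their two letters. Every other matched pair holds its two letters in a uniformly random arrangement. These outcomes are independent. The conditional distribution of $x^\tau$ therefore depends only on $G(\tau)$, and we denote the conditional mean of $h(x^\tau)$ by $\Phi(G(\tau))$. In $x^+$ all matched pairs are of the first kind. Let $\Phi^+$ be the conditional mean of $h(x^+)$, and put
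$$\Delta=\max\Big\{|h(x^+)-\Phi^+|,\ \max_\tau|h(x^\tau)-\Phi(G(\tau))|\Big\}.$$

We use the bounded differences inequality (McDiarmid, 1989). If $f$ is a function of independent variables and the $i$-th variable affects it by at most $w_i$, then $\mathbb E e^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\sum w_i^2/8}$ for all real $\lambda$. By Jensen's inequality, the largest absolute deviation among $Q$ such functions has expectation at most $(\frac12\sum w_i^2\,\ln 2Q)^{1/2}$, however the functions depend on one another.

Here each function depends on one bit per matched pair $\{a,a'\}$, which affects it by at most $|a|+|a'|$. Thus $\sum w_i^2\le2\sigma^2$. Moreover $Q=2^{b(b-1)}+1$, so $\ln 2Q\le b^2$. We obtain
$$\mathbb E\Delta\le b\sigma. \tag{1}$$

*The uncopied part.* For blocks $u$ and $v$, possibly equal, let $W_{uv}$ be the total size of the cells in $u$ whose partners lie in $v$. Then $\sum_{u,v}W_{uv}=s$.

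Two distinct cells are matched to each other with probability $1/(m-1)$. Otherwise, given the partner of the first, the partner of the second is uniform among $m-3$ cells. The probability that their partners lie in the same block is thus at most
$$\frac1{m-1}+\frac{q-1}{m-3}\le\frac q{m-3}=\frac1b\Big(1+\frac3{m-3}\Big).$$
Expanding the squares, and using that each block has length $s/b$, we get
$$\mathbb E\sum_{u,v}\Big(W_{uv}-\frac s{b^2}\Big)^2=\mathbb E\sum_{u,v}W_{uv}^2-\frac{s^2}{b^2}\le\sigma^2+\frac{3s^2}{b^2(m-3)}\le2\sigma^2 .$$
Put $\Lambda=3N^2s/b+\sum_{u,v}|W_{uv}-s/b^2|$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Lambda\le 3N^2s/b+\sqrt2\,b\sigma. \tag{2}$$

Suppose $G(\tau)$ has fewer than $N^2b$ edges. Then at most $3N^2b$ ordered pairs $(u,v)$ are open or have $u=v$, and their values $W_{uv}$ sum to at most $\Lambda$. The conditional distributions of $x^\tau$ and $x^+$ can be coupled to agree on all cells not counted in this sum. Hence, for every such $\tau$,
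$$\Phi^+\le\Phi(G(\tau))+\Lambda. \tag{3}$$

*Combination.* In every iteration, a satisfying assignment provides a candidate $\tau^*$ with $G(\tau^*)=G(\tau)$. The chosen candidate therefore satisfies
$$h(x^{\tau'})\le h(x^{\tau^*})\le\Phi(G(\tau))+\Delta\le h(x^\tau)+2\Delta .$$
This is valid although $\tau$ is chosen adaptively, because $\Delta$ is a maximum over all switchings. If the algorithm fails, its last switching has $h(x^\tau)\le h(x)+b(b-1)\Delta$ and satisfies (3). Thus
$$h(x^+)\le\Phi^++\Delta\le h(x^\tau)+\Lambda+2\Delta\le h(x)+\Lambda+b^2\Delta .$$
The lemma follows from (1) and (2) with $Z=\Lambda+b^2\Delta$. □

### 4.5 Combining Generations

The term $3N^2s/b$ limits a single layout to about $b/N^2$ generations. To go further, we arrange layouts in a tree. The positions that have come to share a letter at one level form a single cell at the next.

For integers $N\ge8$ and $L\ge1$ we set
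$$g=2^{11}N^2L^2,\qquad b=g^L,\qquad n=b^{L+7},\qquad k=8n. \tag{4}$$
Let $\delta(R)=\mathbb E\,h(x)/n$ for a uniformly random $x\in[k]^n$.

A uniform word can be made injective by scanning it from left to right and replacing each letter already used in the output by a uniformly random unused letter. The result is a uniform injective word, and the expected number of changes is
$$\sum_{i=1}^n\frac{i-1}{k}\le\frac n{16}. \tag{5}$$
In particular, $\delta(R)\le1/16$ if $R$ contains all injective words.

**Theorem 6** *There is a randomized algorithm with access to menu tests that has the following property for all parameters (4). Let $R\subseteq[k]^n$ be any nonempty set whose words all have load less than $k/(16b^8)$. Given a satisfiable formula of size at most $N$, the algorithm finds a satisfying assignment with probability at least $3/4-2\delta(R)$. It runs in time $k^{O(1)}$, with an absolute constant in the exponent.*

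**Proof 6** *The process.* Form the complete $b$-ary tree of height $L$ whose leaves are the consecutive intervals of length $b^7$ in $[n]$. Each node stands for the union of the leaves below it. Put
$$q_\ell=b^7g^\ell,\qquad T=\frac b{64N^2L},$$
and note that $T$ is an integer.

Start with a uniformly random word $x^0$, and partition every leaf into $q_0$ singleton cells. Process the inner nodes in order of increasing height. At a node of height $\ell$ and length $s$, the children and their cells form a layout with $m=bq_{\ell-1}$ cells, colored by some $\chi$. We proceed in three steps.

1. Perform $T$ independent generations $\pi_1,\dots,\pi_T$, running Algorithm 1 for each. The coloring becomes $\chi\circ\Pi$, where $\Pi=\pi_1\circ\dots\circ\pi_T$. We call $\Pi(a)$ the *ancestor* of $a$.
2. If there are at most $q_\ell$ ancestors, merge the cells that have the same ancestor. Otherwise *reset* the node: divide its interval into $b^7$ equal cells and give them fresh uniform letters.
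3. Add empty cells with fresh uniform letters until there are exactly $q_\ell$ cells.

Algorithm 1 does not alter the current word. We run the process to its end and output any assignment that was found. The total time is polynomial in $k$.

*Independence.* Given the partition of a finished node, its $q_\ell$ letters are independent and uniform. This follows by induction: $\Pi$ is independent of $\chi$, and distinct merged cells receive the letters of distinct ancestors. Moreover, while a node is being processed, the word outside its interval is independent of all choices made in its subtree. Conditioned on the layout and on the outside word, the coloring is therefore exchangeable before every generation, and Lemma 5 applies.

*Cell sizes.* We claim that the cells of a finished node of length $s$ satisfy
$$\mathbb E\sum_a|a|^2\le4s^2/b^7. \tag{6}$$
This holds at the leaves. If it holds for the children of a node, then the layout of that node has $\mathbb E\sigma^2\le b\cdot4(s/b)^2/b^7=4s^2/b^8$.

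Trace two distinct cells backward through $\pi_T,\dots,\pi_1$. While their images are distinct, they merge with probability $1/(m-1)$ in each step. They thus have the same ancestor with probability at most $T/(m-1)\le b^{-7}$. Merging therefore adds at most $s^2/b^7$ to the expectation. A reset contributes at most another $s^2/b^7$. This proves (6).

It follows that $\mathbb E\sigma\le2s/b^4$ in every layout. The variables $Z$ of the $T$ generations at a node therefore have total expectation at most
$$T\Big(\frac{3N^2s}b+\frac{4s}b\Big)\le\frac{4N^2Ts}b=\frac s{16L}. \tag{7}$$

*Resets.* Let $B_0$ be the set of all $m$ cells, and let $B_j=\pi_{T-j+1}(B_{j-1})$. Then $B_T$ is the set of ancestors. Each matched pair inside $B_{j-1}$ reduces the size by one, and the matching is independent of $B_{j-1}$. Hence
$$\mathbb E\big[\,|B_j|\ \big|\ B_{j-1}\big]=|B_{j-1}|-\frac{|B_{j-1}|(|B_{j-1}|-1)}{2(m-1)} .$$
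Put $\mu_j=\mathbb E|B_j|-1$. Jensen's inequality gives $\mu_j\le\mu_{j-1}-\mu_{j-1}^2/(2m)$. As long as $\mu_j>0$, this implies $1/\mu_j\ge1/\mu_{j-1}+1/(2m)$. Thus $\mu_T\le2m/T$. By Markov's inequality, a reset occurs with probability at most
$$\frac{2m}{Tq_\ell}=\frac{2b}{Tg}=\frac1{16L}. \tag{8}$$
A reset increases $h$ by at most $s$.

*Conclusion.* Let $Y$ be the sum of $h(x^0)$, of all variables $Z$, and of the lengths of all nodes that were reset. The lengths of the nodes at each height sum to $n$, so (7) and (8) give $\mathbb EY\le(\delta(R)+1/8)\,n$.

If every run of Algorithm 1 fails, the final word $x$ has $h(x)\le Y$. But $x$ uses at most $q_L=b^8$ letters. Each of them occurs fewer than $n/(2b^8)$ times in any word of $R$, so $h(x)>n/2$. Failure therefore implies $Y>n/2$. By Markov's inequality this has probability at most $2\delta(R)+1/4$. □

### 4.6 Lower Bound on the Slack

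We can now state the main result. The *randomized exponential time hypothesis* asserts that, for some $\eta>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\eta v})$.

**Theorem 7** *Let $\epsilon>0$, and suppose there is an order-independent configurator satisfying (C1)–(C3) with slack $k^{1-\epsilon}$.*

1. *If both phases take polynomial time, then NP = RP.*
2. *If both phases take quasi-polynomial time, then every problem in NP has a randomized quasi-polynomial algorithm.*
3. *If the offline phase takes arbitrary time but produces a structure of polynomial size, and the online phase takes polynomial time, then NP ⊆ P/poly.*

*Furthermore, there is a constant $\gamma$ such that, under the randomized exponential time hypothesis, no polynomial-time order-independent configurator satisfies (C1)–(C3) with slack $k/2^{\gamma\sqrt{\log k\log\log k}}$ for all large $k$.*

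**Proof 7** Given a formula of size $N$, take $L=\lceil9/\epsilon\rceil$ in (4). Then $k$ is polynomial in $N$, and $b^8\le k^{8/(L+7)}\le k^{8\epsilon/9}$. For large $N$ we thus have $k^{1-\epsilon}<k/(16b^8)$.

Run the offline phase on $U_{n,k}$. If it succeeds, Lemma 3 provides menu tests for a set $R$ with $\delta(R)\le1/16$ to which Theorem 6 applies. A satisfying assignment, if there is one, is then found with probability at least $5/8$. We abort any computation that exceeds its time bound or meets inconsistent answers, and we verify any assignment produced. Unsatisfiable formulas are therefore never accepted. This proves the first two claims.

The instance $U_{n,k}$ depends only on $N$. Its compiled structure can therefore be supplied as advice, together with random bits that, after amplification, work for all formulas of size $N$. This proves the third claim.

For the last claim take $L=\lceil N^{1/3}\rceil$. Then $\log k=\Theta(N^{2/3}\log N)$ and $\log g=O(\log\log k)$. Since $\log k\ge L^2\log g$, we have
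$$\log b=L\log g\le\sqrt{\log k\,\log g}=O\big(\sqrt{\log k\log\log k}\big).$$
For a suitable $\gamma$, the stated slack is thus below $k/(16b^8)$. We can then decide formulas of size $N$ in randomized time $k^{O(1)}=2^{o(N)}$. By the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001), this contradicts the hypothesis. □

The hard instances have size polynomial in $k$, so Proposition 2 handles them with slack $O(\log^2k)$. Under the hypothesis excluded by the second claim being false, that is, if NP has no randomized quasi-polynomial algorithms, order independence alone raises the slack attainable in quasi-polynomial time from $O(\log^2k)$ to more than $k^{1-\epsilon}$.

The theorem also holds for Boolean variables. Replace each variable of $U_{n,k}$ by one indicator per value. The diagram remains of polynomial size, the cost bounds become at-most-one constraints on disjoint sets of indicators, and the proof of Lemma 3 changes only in the number of calls.

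## 5. Recommending a Single Solution

A configuration system may also recommend a solution of low overall cost. It is natural to ask that withdrawing *other* products from the catalogue should not change the recommendation. This is independence of irrelevant alternatives in the sense of Nash (1950).

**Definition 4 (Stable recommender)** *A recommender is a deterministic algorithm that, given cost functions and an MDD $M$ with at least one solution, returns a solution $A(M)$. It is stable if, for fixed variables, domains and costs,*
$$A(M)\in Sol(M')\subseteq Sol(M)\quad\Longrightarrow\quad A(M')=A(M).$$
*It has $\ell_p$-ratio $\alpha$ if $\|c(A(M))\|_p\le\alpha\|c(x)\|_p$ for all $x\in Sol(M)$, where $c=(c_1,\dots,c_k)$.*

Minimizing $\sum_jc_j$ with lexicographic tie-breaking is stable, takes polynomial time, and has $\ell_p$-ratio $k^{1-1/p}$. Again the exponent is optimal.

**Theorem 8** *Let $1<p\le\infty$ and $\epsilon>0$. Unless NP = RP, no polynomial-time stable recommender has $\ell_p$-ratio $k^{1-1/p-\epsilon}$.*

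**Proof 8** Suppose $A$ is such a recommender, with ratio $\alpha$. Choose the parameters (4) with $L=\lceil9/\epsilon\rceil$, and use only the variables $y_1,\dots,y_n$ and the costs of $U_{n,k}$.

By stability, the output of $A$ depends only on the solution set. Write $u\preceq v$ if $A$ selects $u$ from $\{u,v\}$. Stability gives $A(M)\preceq v$ for all $v\in Sol(M)$. Applied to sets of three words, this excludes cycles of length three. Hence $\preceq$ is a linear order, as is well known in choice theory.

Draw 15 independent uniform injective words, and let $w$ be the last of them in this order. Put $R=\{u: u\preceq w\}$. For large $N$, every $u\in R$ has load at most
$$\|c(u)\|_p\le\alpha\|c(w)\|_p=\alpha n^{1/p}\le k^{1-\epsilon}<k/(16b^8).$$
By symmetry, a further uniform injective word lies outside $R$ with probability at most $1/16$. Together with (5), this gives $\mathbb E\,\delta(R)\le1/8$.

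The words within distance $t$ of a menu form a nonempty MDD $M$ of polynomial size, constructed as in Section 4.1. It meets $R$ exactly when $A(M)\preceq w$. Two calls to $A$ therefore answer a menu test. By Theorem 6, a satisfying assignment is found with probability at least $3/4-2/8=1/2$. □

The same argument applies to surrogate objectives. Let $f$ depend arbitrarily on the domains and costs, but not on $M$. Suppose that $\|c(x)\|_p\le f(x)\le\alpha\|c(x)\|_p$ for all $x$, with $\alpha=k^{1-1/p-\epsilon}$. Taking $R=\{x:f(x)\le\alpha n^{1/p}\}$ in Theorem 6 shows that the minimum of $f$ over an MDD cannot be compared with a threshold in polynomial time, unless NP = RP.

## 6. Related Work

Our results touch on approximation with several costs, and on lower bounds for algorithms that must behave consistently across inputs.

### 6.1 Approximation With Multiple Costs

**Min-Max Paths.** Kasperski and Zieliński (2009) proved that min-max shortest path cannot be approximated within $\log^{1-\epsilon}k$ unless NP has quasi-polynomial algorithms. Assuming that NP has no subexponential algorithms, Carlson et al. (2026) obtained hardness $\tilde\Omega(\log^2v)$ on graphs with $v$ vertices. This nearly matches the algorithm of Li et al. (2024). Their reduction also accumulates small fluctuations of the load, but each step multiplies the size of the instance. In our setting all queries concern the same set $R$, which lets us take polynomially many steps at a fixed size.

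**Aggregation and Relaxation.** Chassein and Goerigk (2016) obtain ratio $\epsilon k$ by aggregating scenarios, and show that the analysis of their aggregation is tight. Our bounds cover arbitrary relaxations of the cost constraints on their own scope. The particular relaxation in which each element may be used $r$ times has been studied in parameterized complexity (Abasi, Bshouty, Gabizon, & Haramaty, 2014; Gabizon, Lokshtanov, & Pilipczuk, 2015). There, a walk of length $k$ that visits no vertex more than $r$ times is found in time $r^{O(k/r)}$ times a polynomial, for $r\ge2$.

**Approximate Compilation.** De Colnet and Mengel (2020) prove unconditional size bounds for d-DNNF circuits that approximate a function, with the error measured by counting misclassified assignments. Our bounds are conditional and measure the error in cost, but they do not depend on a representation language.

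### 6.2 Consistent Approximation Algorithms

**Mechanism Design.** The closest precedent for our strategy is the study of maximal-in-range mechanisms. Papadimitriou, Schapira, and Singer (2008) show that every range giving a good approximation is hard to optimize over exactly. They find a hard problem inside the range through the VC dimension, whereas we use the distance to the accepted set. For min-max paths, Leucci, Mamageishvili, and Penna (2017) show that no truthful mechanism has a ratio below the number of agents. That bound comes from incentives. Ours is computational, since exact algorithms are both order-independent and stable.

**Promise Constraint Satisfaction.** A related phenomenon occurs for the promise problem 1-in-3 versus not-all-equal. It is tractable, although every finite-domain CSP sandwiched between its two sides is NP-hard (Barto, Bulín, Krokhin, & Opršal, 2021). That result concerns fixed templates and is proved algebraically.

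**Techniques.** The generations of Section 4.4 form an exchangeable population model in the sense of Cannings (1974). Counting ancestors backward in time is the standard coalescent argument (Kingman, 1982). We are not aware of an earlier use of these models in a hardness reduction.

## 7. Conclusions and Future Work

We determined the exponent of the slack needed for order-independent configuration with $k$ additive costs over an MDD. Under conditions (C1)–(C3), slack $k$ is attained by adding up the normalized costs, and slack $k^{1-\epsilon}$ is not attainable in polynomial time unless NP = RP. Under the same complexity assumption, summation also gives the best exponent for stable recommenders in every $\ell_p$ norm.

Two questions remain open. The first is whether Theorem 7 holds without (C3), that is, when the acceptance of an over-budget product may depend on features that cost nothing. Our proof uses this condition in Lemma 3. The second is whether the factor $2^{O(\sqrt{\log k\log\log k})}$ in Theorem 7 can be reduced to a polylogarithmic one.
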